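\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\Nf}{\mathsf{N}}
\newcommand{\None}{\textsf{None}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Instance Optimality up to a Square for Good Policy Identification in Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good Policy Identification (GPI) asks for a policy whose value reaches a given threshold, or for the answer \None{} if there is no such policy. We study GPI for an arbitrary finite policy class $\Pi$ on an arbitrary state space, with no realizability or rank assumption. The worst case is exponential in the horizon, so we compete on each instance with the best algorithm designed for that instance. Suppose that the state distributions have no atoms, and that some $1/4$-PAC algorithm answers \None{} on a negative instance after $n$ expected episodes. We prove that one fixed $\delta$-PAC algorithm does so after $\widetilde O(n^2)\log(|\Pi|/\delta)$ expected episodes. There is no further dependence on the states, actions, horizon or gap. The exponent $2$ cannot be improved, and with deterministic transitions the overhead can be exponential in the horizon. Our upper and lower bounds are expressed through one explicit coverage coefficient. On positive instances, the same algorithm has a $\log(1/\delta)$ coefficient that depends only on the horizon and the gap. A second algorithm handles infinite classes through a maximization oracle. When mean rewards are bounded away from their maximum, it also gives polynomial instance optimality for Best Policy Identification.
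\end{abstract}

\section{Introduction}

Li and Cheung \cite{LC} introduced Good Policy Identification (GPI) for tabular episodic Markov Decision Processes (MDPs). They found that its two answers behave differently. A good policy can be verified by running it. The answer \None{} is a statement about every policy, and its cost depends on how much of the MDP must be explored. They leave two directions open: instance-dependent bounds, and large MDPs with function approximation. We pursue the two together.

The weakest form of function approximation gives the agent a policy class $\Pi$ and assumes nothing about the dynamics. With $A$ actions and horizon $H$, the worst case then requires about $\min\{|\Pi|,A^H\}$ episodes \cite{KMN,KAL}. Many instances are far easier. An expert who knows the instance may know a short experiment that rules out all of $\Pi$ at once. That experiment can depend on the state in a way that no practical amount of data would reveal. We ask how much an agent loses by not knowing it. The answer is a square, up to logarithmic factors.

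\textbf{Main Contributions.} First, we define a coverage coefficient $\Cf$ and give a $\delta$-PAC algorithm, Strike-GPI, that needs $\widetilde O(\Cf^2)\log(|\Pi|/\delta)$ expected episodes on every negative instance (Theorem~\ref{thm:neg}). On positive instances it keeps the dimension-free $\log(1/\delta)$ coefficient of \cite{LC} (Theorem~\ref{thm:pos}).

Second, on every negative instance without atoms, every $1/4$-PAC algorithm needs $\Cf/8$ episodes, even one designed for that instance (Theorem~\ref{thm:lower}). The bound extends to finite MDPs with sufficiently spread-out transitions. Together these give our main result, instance optimality up to a square (Corollary~\ref{cor:main}). Both the square and the restriction on atoms are necessary (Theorem~\ref{thm:limits}).

Third, an optimistic algorithm bounds the optimal value from above with $H\Cf$ batches of episodes, using two maximizations over $\Pi$ per batch (Theorem~\ref{thm:cover}). It applies to classes of finite Natarajan dimension, and it carries polynomial instance optimality over to Best Policy Identification (BPI) (Corollary~\ref{cor:bpi}).

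\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The constants $c_0,c_1,c_2$ and those in $O(\cdot)$ are absolute. We write $\widetilde O(x)$ for $O(x\log^c(2+x))$ with an absolute $c$.

\textbf{Problem Formulation.} The state space $\mathcal S$ is standard Borel, finite or infinite, and there are $A\ge2$ actions, with $A$ finite. An MDP $\nu$ draws $S_1\sim p_0$. At step $h\in[H]$, action $A_h$ produces a reward and a next state $(R_h,S_{h+1})\sim p_h(\cdot\mid S_h,A_h)$, with $R_h\in[0,1]$. The kernels are unknown. Unlike in \cite{LC}, this includes the rewards.

The agent knows a threshold $\mu_0\in(0,H)$ and a class $\Pi$ of measurable deterministic Markov policies, finite unless stated otherwise. Write $\PP^\pi,\E^\pi$ for the law of one episode under $\pi$. Put $V^\pi=\E^\pi\sum_hR_h$ and $V^*=\sup_{\pi\in\Pi}V^\pi$. The instance is \emph{positive} if $V^*>\mu_0$ and \emph{negative} if $V^*<\mu_0$. A policy is \emph{qualified} if $V^\pi\ge\mu_0$.

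\textbf{Dynamics.} The agent plays complete episodes. It may choose actions by any measurable randomized rule, inside or outside $\Pi$. After $\tau$ episodes it outputs a member of $\Pi$ or \None.

\begin{definition}[$\delta$-PAC]
An algorithm is $\delta$-PAC if, with probability at least $1-\delta$, it stops with a qualified policy on every positive instance and with \None{} on every negative instance.
\end{definition}

\textbf{Objective.} For a negative instance $\nu$, let
\[
\OPT(\nu)=\inf\{\E_\nu[\tau]:\text{the algorithm is }1/4\text{-PAC}\}.
\]
The algorithm in the infimum must be correct on all instances, but it may have a full description of $\nu$ built in. We seek one algorithm that competes with $\OPT(\nu)$ for every $\nu$.

This goal is specific to negative instances. An algorithm designed for a positive instance can be told a qualified policy. On a combination lock, this reduces an exponential search to a verification.

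\section{Literature Review}

The closest work is \cite{LC}. Its algorithm BEE-GPI alternates exploration with verification, and its bounds are polynomial in the number of states. We borrow this phase structure, which is related to the verification method of Karnin \cite{Karnin}. For bandits, the problem has asymptotically optimal algorithms \cite{DK} and instance-wise bounds that are tight up to logarithms \cite{LC2}.

Instance-dependent results for MDPs mostly concern tabular or linear models \cite{WJ,ATK,KJ}. They are asymptotic in $\delta$, or have additive terms polynomial in the size or dimension of the model. For contextual bandits with a policy class, instance-optimal BPI is studied in \cite{LRNJJ}. Wagenmaker and Foster \cite{WF} study non-asymptotic instance optimality for a given model class, where the cost of learning the optimal allocation is a separate complexity measure. Here that allocation need not be learnable, and we bound the overhead by the optimal cost itself.

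Agnostic policy learning goes back to Kearns, Mansour and Ng \cite{KMN}. Positive results use low-rank dynamics \cite{DMMSS} or combinatorial properties of $\Pi$, such as spanning capacity \cite{JLRSS,Segment}. The accompanying lower bounds construct particular hard families. To our knowledge, no earlier algorithm is within a fixed polynomial of the optimal cost on every atomless instance.

Several of our tools are borrowed.
\begin{itemize}
\item Sampling from a weighted mixture of policies with importance weights is the idea of Exp4 \cite{Exp4}; see \cite{Papini,Eldowa} for policy search and mediator feedback. Our weights follow weighted majority \cite{LW}, and our tests are betting tests as in \cite{KMR}.
\item The estimator in our second algorithm, which assigns each piece of a trajectory to the first policy covering it, follows Segment Cover \cite{Segment}.
\item Hiding a trajectory among many observations is the idea behind the lower bounds of \cite{DMMSS,JLRSS}, and is akin to the hardness of testing conditional independence \cite{SP}. We apply it around an arbitrary given instance.
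\item Bounding search by certificate size has analogues for decision trees \cite{BdW} and exact learning \cite{HPRW}.
\end{itemize}

\section{Algorithms and Sample Complexity Upper Bounds}

\subsection{The Coverage Coefficient}

Let $\F_h$ be generated by an episode up to and including $(R_h,S_{h+1})$. A \emph{design} $b$ is a randomized, history-dependent rule for playing one episode, with law $\PP^b$. Let $D^\pi\in\{0,\dots,H\}$ be the number of steps before the first action that disagrees with $\pi$.

Imagine interrupting an episode of $\pi$ and paying the maximal reward from then on. If this lifts $\pi$ to the threshold, then an agent that answers \None{} should be able to notice it.

\begin{definition}[Rescue and Coverage Coefficient]
Let $V^*<\mu<H$. A \emph{rescue} of $\pi$ is a finite mixture $\kappa$ of $(\F_h)$-stopping times with values in $[H+1]$ such that
\[
\E^\pi\Big[\sum_{h<\kappa}R_h+(H+1-\kappa)\Big]\ge\mu .
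\]
The mixture component is drawn independently of the episode. The coverage coefficient $\Cf(\mu)=\Cf(\nu,\Pi,\mu)$ is given by
\[
\frac1{\Cf(\mu)}=\sup_b\ \inf_{\pi\in\Pi}\ \inf_{\kappa\text{ a rescue of }\pi}\PP^b(\kappa\le D^\pi).
\]
We also put
\[
\Nf(\mu)=\Nf(\nu,\Pi,\mu)=\min\Big\{\Cf(\mu)^2,\ \inf_{0<\lambda<\mu-V^*}\frac H\lambda\,\Cf(\mu-\lambda)\Big\}.
\]
\end{definition}

The constant $\kappa=1$ is always a rescue, and every rescue has $\PP^\pi(\kappa\le H)\ge(\mu-V^*)/H$. Playing a uniform policy from $\Pi$, or uniform actions, therefore gives
\begin{equation}\label{eq:crude}
1\le\Cf(\mu)\le\min\{|\Pi|,A^H\}\,\frac{H}{\mu-V^*}.
\end{equation}
The coefficient can be much smaller. A design need only cover enough of each policy's trajectories to show that the policy falls short.

\subsection{Algorithm Strike-GPI}

The subroutine in Algorithm~\ref{alg:strike} plays batches of episodes from a mixture of policies. A policy receives a \emph{strike} when a batch gives evidence that its value is below $\mu$. Each strike halves its weight.

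\begin{algorithm}[ht]
\caption{$\textsc{Strike}(\mu,I,m)$}\label{alg:strike}
\begin{algorithmic}[1]
\State Set $s(\pi)=0$ for all $\pi\in\Pi$, and $J=\lceil2\log_2(m+2)\rceil$.
\For{batch $r=1,\dots,I$}
\State Let $q=q^r$ be the distribution on $\Pi$ proportional to $2^{-s(\pi)}$.
\State Play $m$ episodes, each with an independent policy drawn from $q$.
\State For episode $t$, let $q_h=q\{\pi':D^{\pi'}\ge h\}$ and
$\displaystyle X_t(\pi)=\sum_{h\le D^\pi}\frac{1-R_h}{(H-\mu)\,q_h}$.
\State Add $1$ to $s(\pi)$ if $\prod_{t\le m}(1-\eta+\eta X_t(\pi))\ge100J$ for some $\eta\in\{2^{-1},\dots,2^{-J}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs in phases of doubling length. Each phase first tries to rule out the whole class. It then searches for a candidate at thresholds above $\mu_0$, and verifies the best candidate on fresh episodes.

\begin{algorithm}[ht]
\caption{Strike-GPI}\label{alg:main}
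\begin{algorithmic}[1]
\For{phase $k=1,2,\dots$}
\State Set $B=2^k$, $\delta_k=\delta/(4k^2)$ and $I_k=\lceil10\log_2(|\Pi|/\delta_k)\rceil$.
\State \textbf{Refute:} Call $\textsc{Strike}(\mu_0,I_k,\lfloor B/I_k\rfloor)$. If $\min_\pi s(\pi)\ge I_k/2$, return \None.
\For{$(i,j)\in[k]^2$ with $\mu_0+H2^{-j}<H$}
\State \textbf{Explore:} Call $\textsc{Strike}(\mu_0+H2^{-j},2^i,\lfloor B/(k^22^i)\rfloor)$.
\State Draw a candidate from $q^r$, with $r$ uniform on $[2^i]$. Run it for $\lfloor B/k^2\rfloor$ episodes.
\EndFor
\State Let $\hat\pi$ be the candidate with the largest average return (any policy if there are no data).
\State \textbf{Exploit:} Run $\hat\pi$ for $B$ new episodes.
\State If their average return is at least $\mu_0+H\sqrt{\log(1/\delta_k)/(2B)}$, return $\hat\pi$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee of Strike-GPI}

The following three theorems need no assumption on the MDP.

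\begin{theorem}\label{thm:pac}
Strike-GPI is $\delta$-PAC.
\end{theorem}

\begin{theorem}\label{thm:neg}
On a negative instance, with $\Nf=\Nf(\mu_0)\le\Cf(\mu_0)^2$, Strike-GPI satisfies
\[
\E[\tau]=O\Big(\Nf\log^3(2\Nf)\,\log\frac{2|\Pi|}{\delta}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:pos}
On a positive instance, take any $\gamma=H2^{-j}<V^*-\mu_0$ with $j$ a positive integer. Let $a$ be the fraction of policies with $V^\pi\ge\mu_0+\gamma$. Let $\Pi'=\{\pi:V^\pi\le\mu_0+\gamma/2\}$ and $\Nf'=\Nf(\nu,\Pi',\mu_0+\gamma)$, with $\Nf'=1$ if $\Pi'$ is empty. Strike-GPI satisfies
\[
\E[\tau]=O\Big(\frac{H^2}{\gamma^2}\log\frac2\delta\Big)+\widetilde O\Big(\frac{H^2}{\gamma^2}+\Nf'\log\frac2a\Big).
\]
\end{theorem}

For a negative instance with gap $\Delta=\mu_0-V^*$, we have $\Nf(\mu_0)\le(2H/\Delta)\,\Cf(\mu_0-\Delta/2)$. The bound is thus linear in the coverage coefficient at half the gap. For $H=1$, \eqref{eq:crude} recovers the usual contextual bandit rate $\widetilde O(A/\Delta^2)\log(|\Pi|/\delta)$.

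\textbf{Sketch Proof of Theorems \ref{thm:pac}, \ref{thm:neg}, \ref{thm:pos}.} Let $b$ nearly attain the supremum defining $\Cf$. A separation argument and an optimal stopping problem give each policy a \emph{certificate}. This is a portion of its lost reward that proves $V^\pi<\mu$ and lies on histories that $b$ covers.

The algorithm never estimates $b$. For any mixture $q$, the likelihood ratio of $b$ to $q$ is a supermartingale under $q$. Hence, for most policies drawn from $q$, the mixture covers the certificate nearly as well as $b$ does. The betting test is monotone in the observed losses, so it benefits from the certificate without knowing it. Most of the weight is therefore struck in each batch, and $O(\log|\Pi|)$ batches exhaust the class. Full proofs are in Appendix~\ref{app:strike}.

\subsection{An Optimistic Algorithm for Large Classes}

Strike-GPI stores a weight for each policy. Our second algorithm only maximizes over $\Pi$. Given policies $\pi_1,\dots,\pi_k$, let $\bar D_k=\max_{j\le k}D^{\pi_j}$, with $\bar D_0=0$. Steps after $\bar D_k$ count as unexplored. The upper estimate gives them reward $1$, and the lower estimate gives them reward $0$.

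\begin{algorithm}[ht]
\caption{$\textsc{Optimistic-Cover}(\xi,m)$}\label{alg:cover}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State With $\widehat\E_j$ the average over batch $j$, define
\[
\hat v^+_k(\pi)=H-\sum_{j\le k}\widehat\E_j\!\!\sum_{\bar D_{j-1}<h\le D^\pi}\!\!(1-R_h),
\qquad
\hat v^-_k(\pi)=\sum_{j\le k}\widehat\E_j\!\!\sum_{\bar D_{j-1}<h\le D^\pi}\!\!R_h .
\]
\State Choose $\pi_{k+1}\in\arg\max_\Pi\hat v_k^+$ and $\hat\pi_k\in\arg\max_\Pi\hat v_k^-$.
\State Report $\hat\pi_k$, $U_k=\hat v^+_k(\pi_{k+1})+\xi$ and $L_k=\hat v^-_k(\hat\pi_k)-\xi$.
\State Collect batch $k+1$ by running $\pi_{k+1}$ for $m$ episodes.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
Let $0<\xi\le H$ and $m\ge3H^2\xi^{-2}\log(4|\Pi|/\delta)$. On any MDP, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $L_k\le V^{\hat\pi_k}\le V^*\le U_k$ for all $k$.
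\item[(b)] For each $\mu\in(V^*,H)$, at most $H\Cf(\mu)$ indices $k$ have $U_k\ge\mu+2\xi$.
\item[(c)] If every state--action pair has mean reward at most $1-\alpha$ at every step, where $0<\alpha\le1$, then $U_k-L_k\le(U_k-V^*)/\alpha+2\xi$ for all $k$.
\end{enumerate}
If $\Pi$ is countable with Natarajan dimension $d\ge1$, the same holds for the indices $k\le K$, provided that
$m\ge c_2H^2\xi^{-2}\big(dH\log A+d\log(Km)+\log(1/\delta)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:cover}.

\section{Sample Complexity Lower Bounds for $\delta$-PAC Algorithms}

\subsection{Every Negative Instance}

Let $\rho(\nu)$ be the supremum of the probability given to a single state by $p_0$, or by the next-state distribution of any $p_h(\cdot\mid s,a)$. Call $\nu$ \emph{atomless} if $\rho(\nu)=0$. This includes every MDP on $\mathbb R^d$ whose initial and next states have densities. Write $\Lambda_\mu=H/(H-\mu)$.

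\begin{theorem}\label{thm:lower}
Let $\nu$ be negative and $\delta\le1/4$, and put $\Cf=\Cf(\mu_0)$, $\Lambda=\Lambda_{\mu_0}$. Suppose that an algorithm outputs \None{} with probability at least $1-\delta$ on $\nu$, and at most $\delta$ on every positive instance. Then
\[
\E_\nu[\tau]\ge\frac18\min\Big\{\Cf,\ \Big(\frac{c_0}{H\Lambda^2\rho(\nu)}\Big)^{1/4}\Big\}.
\]
If $\nu$ is atomless, then also $\E_\nu[\tau]\ge\Cf\log(1/\delta)/(4\log(4\Lambda\Cf))$.
\end{theorem}

A rescue depends on the history, so it does not define an MDP. The proof, in Appendix~\ref{app:lower}, samples many rescued trajectories and plants them in $\nu$. When states rarely coincide, each planted state determines its own history, and the result is an MDP.

Combining Theorems~\ref{thm:neg} and~\ref{thm:lower} gives the main result.

\begin{corollary}[Instance Optimality up to a Square]\label{cor:main}
Let $\nu$ be a negative instance that is atomless or, more generally, has $\rho(\nu)\le c_0/(H\Lambda^2\Cf^4)$. Strike-GPI satisfies
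\[
\E_\nu[\tau]=O\Big(\OPT(\nu)^2\,\log^3\big(2+\OPT(\nu)\big)\,\log\frac{2|\Pi|}{\delta}\Big).
\]
\end{corollary}

The lower bound also has a consequence for BPI. Call an algorithm $(\epsilon,\delta)$-PAC if on every MDP, with probability at least $1-\delta$, it returns $\hat\pi\in\Pi$ with $V^{\hat\pi}\ge V^*-\epsilon$.

\begin{corollary}[Best Policy Identification]\label{cor:bpi}
Fix $\alpha\in(0,1]$ and $\epsilon\in(0,H]$, and put $u=H^2/(\alpha\epsilon)^2$. Run Algorithm~\ref{alg:cover} with $\xi=\alpha\epsilon/8$ and $m=\lceil3H^2\xi^{-2}\log(4|\Pi|/\delta)\rceil$, and return $\hat\pi_k$ as soon as $U_k-L_k\le\epsilon$. This algorithm is $(\epsilon,\delta)$-PAC.

Let $\nu$ be atomless with mean rewards at most $1-\alpha$. If some $(\alpha\epsilon/4,1/8)$-PAC algorithm uses $n$ expected episodes on $\nu$, then with probability at least $1-\delta$ ours uses
$O\big(Hu(n+u)\log(2|\Pi|/\delta)\big)$ episodes.
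\end{corollary}

\subsection{Limits of Instance Optimality}

Both families below have actions $\{0,1\}$ and $2^H$ policies, indexed by $\omega\in\{0,1\}^H$. Rewards are $1$ before step $H$ and $0$ at step $H$, so every policy has value $H-1$.

\begin{definition}[Spine Instance $\nu_f$]
Let $f:[0,1]\to\{0,1\}$ be measurable. The state is $(u_h,z_h)\in[0,1]\times\{0,1\}$. The $u_h$ are independent and uniform, $z_1=1$, and $z_{h+1}=z_h\one\{A_h=f(u_h)\}$. The policies are $\pi^\omega_h(u,z)=z\omega_h$, and $\mu_0=H-1+2^{-H}$.
\end{definition}

\begin{definition}[Chain Instance $\nu_g$]
Let $g:[0,1]\to[0,1]$ be measurable. The state $S_1$ is uniform on $[0,1]$, and $S_{h+1}=g(S_h)$ under either action. The policies are $\pi_h^\omega(s)=\omega_h$, and $\mu_0=H-1/2$.
\end{definition}

\begin{theorem}\label{thm:limits}
Let $\delta\le1/4$.
\begin{enumerate}
\item[(a)] For each $f$, some $\delta$-PAC algorithm stops on $\nu_f$ after $(H+1)\lceil2^H\log(2/\delta)\rceil$ episodes. Every $\delta$-PAC algorithm has $\sup_f\E_{\nu_f}[\tau]\ge\frac13\,4^H\log(1/\delta)$.
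\item[(b)] For each $g$, some $\delta$-PAC algorithm stops on $\nu_g$ after $\lceil4\log(2/\delta)\rceil$ episodes. Every $\delta$-PAC algorithm has $\sup_g\E_{\nu_g}[\tau]\ge\frac12\,2^H\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Spine instances are atomless, with $\OPT=O(H2^H)$ and $\log_2|\Pi|=H$. So the exponent $2$ in Corollary~\ref{cor:main} cannot be lowered, even at the price of any polynomial in $H$ and $\log|\Pi|$. Chain instances have $\OPT\le9$, so the restriction on atoms cannot be dropped.

\section{Conclusion}

With atomless dynamics, ruling out a policy class costs at most about the square of what it costs an algorithm that knows the instance, and this is tight. Up to a polynomial and a factor $\log|\Pi|$, the coverage coefficient determines the sample complexity of each such instance.

Some limits remain. Our bounds do not replace tabular ones on small state spaces, where revisiting states helps. The maximization in Algorithm~\ref{alg:cover} may be computationally hard for a given class. Corollary~\ref{cor:bpi} compares with a slightly more accurate competitor, and we do not claim that its polynomial is tight.

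\appendix

\section{Notation}

For a design $b$, let $b_h$ be the product of the probabilities that it assigns to $A_1,\dots,A_h$ along the observed history. Put $b_0=1$ and $b_{H+1}=0$. Designs correspond exactly to nonnegative functions with $\sum_{A_h}b_h=b_{h-1}$ for $h\in[H]$, so averages of designs are designs. Drawing a policy from $q$ gives the design $(q_h)$ of Algorithm~\ref{alg:strike}, and $\PP^q=\sum_\pi q(\pi)\PP^\pi$.

For any deterministic rule $\pi$ and any $\F_h$-measurable $\varphi\ge0$,
\begin{equation}\label{eq:is}
\E^b\big[\varphi\,\one\{D^\pi\ge h\}\big]=\E^\pi[b_h\varphi].
\end{equation}
Indeed, both sides integrate $b_h\varphi\one\{D^\pi\ge h\}$ against the same kernels. In particular, $\PP^b(\kappa\le D^\pi)=\E^\pi b_\kappa$.

The normalized loss is $\ell_h^\mu=(1-R_h)/(H-\mu)$. Its sum over an episode lies in $[0,\Lambda_\mu]$. We have $V^\pi\ge\mu$ if and only if $\E^\pi\sum_h\ell_h^\mu\le1$. Likewise, $\kappa$ is a rescue if and only if $\E^\pi\sum_{h<\kappa}\ell^\mu_h\le1$.

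\section{Performance Guarantee of Algorithm \ref{alg:main}}\label{app:strike}

The analysis rests on the following lemma, proved in Appendix~\ref{app:aux}.

\begin{lemma}[One Batch]\label{lem:batch}
Consider a batch of $\textsc{Strike}(\mu,I,m)$, conditionally on the past.
\begin{enumerate}
\item[(a)] A policy with $V^\pi\ge\mu$ is struck with probability at most $0.01$.
\item[(b)] Suppose that all policies in $\Pi'\subseteq\Pi$ have value below $\mu$, and let $\Nf=\Nf(\nu,\Pi',\mu)$. If $m\ge c_1\Nf\log^2(2\Nf)$, the expected $q$-mass of the struck policies is at least $q(\Pi')-0.03$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Main Theorems}

Let $x_r$ be the $q^r$-mass struck in batch $r$. That batch multiplies the total weight by $1-x_r/2\le2^{-0.72x_r}$. At the end of a call, therefore,
\begin{equation}\label{eq:pot}
\frac1{|\Pi|}\sum_\pi2^{-s(\pi)}\le2^{-0.72\sum_rx_r}.
\end{equation}
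Phase $k$ uses at most $4\cdot2^k$ episodes. Suppose that every phase $k\ge k^*$, once reached, ends the algorithm with probability at least $0.8$. Then
\begin{equation}\label{eq:doubling}
\E[\tau]\le\sum_k4\cdot2^k\,0.2^{\max\{k-k^*,0\}}=O(2^{k^*}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $m^*=\lceil c_1\Nf\log^2(2\Nf)\rceil$. Since $I_k=O(\log(2|\Pi|/\delta)+\log k)$, we have $\lfloor2^k/I_k\rfloor\ge m^*$ for all $k\ge k^*$, where
\[
2^{k^*}=O\big(m^*\log(2m^*)\log(2|\Pi|/\delta)\big).
\]
In the refutation step of such a phase, Lemma~\ref{lem:batch}(b) with $\Pi'=\Pi$ gives $\E\sum_r(1-x_r)\le0.03I_k$. By Markov's inequality, $\sum_rx_r\ge0.85I_k$ with probability at least $0.8$. On that event, \eqref{eq:pot} gives
\[
s(\pi)\ge0.72\cdot0.85I_k-\log_2|\Pi|\ge I_k/2
\]
for every $\pi$, and the algorithm stops. Now apply \eqref{eq:doubling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
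Let $I=2^i$ be the least power of two that is at least $100\log_2(2/a)$. Consider a phase with $k\ge\max\{i,j\}$ and $\lfloor B/(k^2I)\rfloor\ge c_1\Nf'\log^2(2\Nf')$, and look at its call $(i,j)$.

Let $\bar s$ be the average number of strikes among policies with $V^\pi\ge\mu_0+\gamma$. Lemma~\ref{lem:batch}(a) gives $\E\bar s\le0.01I$. By Jensen's inequality, the left side of \eqref{eq:pot} is at least $a2^{-\bar s}$. Hence
\[
0.72\,\E\sum_rx_r\le\log_2(1/a)+0.01I\le0.02I .
\]
By Lemma~\ref{lem:batch}(b), the candidate lies in $\Pi'$ with probability
\[
\frac1I\sum_r\E\,q^r(\Pi')\le0.03+\frac{0.02}{0.72}<0.06 .
\]

Suppose also that $B$ exceeds a large constant times $H^2\gamma^{-2}(k^2\log(2k)+\log(2/\delta))$. By Hoeffding's inequality, all candidates are evaluated to within $\gamma/8$ with probability at least $0.99$. If one of them lies outside $\Pi'$, then $V^{\hat\pi}\ge\mu_0+\gamma/4$. The final test then accepts with probability at least $0.99$.

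So the phase ends the algorithm with probability at least $0.92$. All the conditions on $k$ hold once $2^k$ exceeds a quantity of the order claimed in the theorem. Apply \eqref{eq:doubling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pac}]
The two preceding bounds are finite by \eqref{eq:crude}, so the algorithm stops almost surely.

If a qualified policy exists, a wrong \None{} in phase $k$ requires it to receive at least $I_k/2$ strikes. By Lemma~\ref{lem:batch}(a), this has probability at most $2^{I_k}\,0.01^{I_k/2}=5^{-I_k}\le\delta_k$. By Hoeffding's inequality, an unqualified policy passes the final test with probability at most $\delta_k$. The total error is at most $2\sum_k\delta_k<\delta$.
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Certificates]\label{lem:cert}
Let $V^*<\mu<H$ and $n=4\Cf(\mu)$. There is a design $b$ with the following property. For each $\pi\in\Pi$ there are $M\in[1,n]$ and $\F_h$-measurable variables $0\le y_h\le\ell_h^\mu$ such that
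\[
\E^\pi\sum_hy_h\ge1+\frac Mn,
\qquad
\E^\pi\Big[\sum_{j\ge h}y_j\,\Big|\,\F_h\Big]\le Mb_h\quad\text{for all }h\in[H].
\]
\end{lemma}

\begin{proof}
Choose $b$ so that $\E^\pi b_\kappa\ge2/n$ for every $\pi$ and every rescue $\kappa$ of $\pi$. Fix $\pi$ and write $\ell_h=\ell_h^\mu$.

As $\kappa$ ranges over finite mixtures of stopping times, the points
\[
(x,z)=\Big(\E^\pi b_\kappa,\ \E^\pi\sum_{h<\kappa}\ell_h\Big)
\]
form a convex set. It is disjoint from the open quadrant $\{x<2/n,\ z<1\}$. By separation there are $t_1,t_2\ge0$, not both zero, such that $t_1x+t_2z\ge2t_1/n+t_2$ on this set. The choice $\kappa=H+1$ has $x=0$, so $t_2>0$. With $M=t_1/t_2$ we obtain $z+Mx\ge1+2M/n$.

The choice $\kappa=1$ has $z=0$ and $x\le1$, so $M\ge1$. If $M>n$, then $z+nx\ge(n/M)(z+Mx)\ge2$, and we replace $M$ by $n$. In both cases $M\in[1,n]$, and
\begin{equation}\label{eq:stop}
\E^\pi\Big[\sum_{h<\kappa}\ell_h+Mb_\kappa\Big]\ge1+\frac Mn\quad\text{for every stopping time }\kappa .
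\end{equation}

Define $W_{H+1}=0$ and
\[
W_h=\min\big\{Mb_h,\ \ell_h+\E^\pi[W_{h+1}\mid\F_h]\big\}.
\]
Let $\kappa$ be the first $h$ with $W_h=Mb_h$. The left side of \eqref{eq:stop} then equals $\E^\pi W_1$, so $\E^\pi W_1\ge1+M/n$.

Write $W_h=\phi_h(\ell_h+\E^\pi[W_{h+1}\mid\F_h])$ with $\F_h$-measurable $\phi_h\in[0,1]$, and put $y_h=\phi_1\cdots\phi_h\ell_h$. Backward induction gives
\[
\E^\pi\Big[\sum_{j\ge h}y_j\,\Big|\,\F_h\Big]=\phi_1\cdots\phi_{h-1}W_h\le Mb_h .
\]
The case $h=1$ also gives $\E^\pi\sum_hy_h=\E^\pi W_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
By \eqref{eq:is}, $\E^qX_t(\pi)=\E^\pi\sum_h\ell_h^\mu$. If $V^\pi\ge\mu$, each of the $J$ products in the test is nonnegative with mean at most $1$. Markov's inequality and a union bound prove (a). We prove (b) in four steps, assuming $\Pi'\neq\emptyset$.

\textbf{Step 1: Certificates.} Interpret $H/0$ as $\infty$. By the definition of $\Nf$, we can choose $\lambda\ge0$ such that $\mu'=\mu-\lambda$ exceeds all values in $\Pi'$ and
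\[
n=4\Cf(\nu,\Pi',\mu'),\qquad N=n\min\{n,H/\lambda\}
\]
satisfy $n\le N\le32\Nf$.

Let $g=\lambda/(H-\mu')\in[0,1)$, and note that $(1+g)\ell_h^{\mu'}\le\ell_h^\mu$. Apply Lemma~\ref{lem:cert} to $\Pi'$ at $\mu'$, and multiply its $y_h$ and $M$ by $1+g$. This gives one design $b$ and, for each $\pi\in\Pi'$, a number $M\in[1,2n]$ and variables $0\le y_h\le\ell_h^\mu$ with
\begin{equation}\label{eq:cert}
\E^\pi\sum_hy_h\ge1+g+\frac Mn,\qquad
\E^\pi\Big[\sum_{j\ge h}y_j\,\Big|\,\F_h\Big]\le Mb_h,\qquad
\sum_hy_h\le2\Lambda_{\mu'} .
\end{equation}
Put $M'=\min\{M,2\Lambda_{\mu'}\}$.

\textbf{Step 2: Most policies are covered by $q$.} Let $w_h=b_h/q_h$ and $w^*=\max_{h\in[H]}w_h$. We have $w_0=1$ and
\[
\E^q[w_h\mid\F_{h-1}]=\sum_{A_h:\,q_h>0}\frac{q_h}{q_{h-1}}\,\frac{b_h}{q_h}\le w_{h-1}.
\]
The maximal inequality for nonnegative supermartingales gives
\[
\sum_\pi q(\pi)\PP^\pi(w^*>t)=\PP^q(w^*>t)\le\min\{1,1/t\}.
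\]
Set $T=200n$ and $v=100(1+\log T)$. Call $\pi$ \emph{typical} if
\[
\PP^\pi(w^*>T)\le\frac1{2n}
\qquad\text{and}\qquad
\int_0^T\PP^\pi(w^*>t)\,dt\le v .
\]
By Markov's inequality, each condition fails on a set of $q$-mass at most $0.01$. It therefore suffices to show that each typical $\pi\in\Pi'$ is struck with probability at least $0.99$.

\textbf{Step 3: Moments of a smaller statistic.} Fix such a $\pi$. Applying \eqref{eq:cert} at the first step where $w_h>t$ gives
\begin{equation}\label{eq:tail}
\E^\pi\sum_hy_h\one\{w_h>t\}\le M'\,\PP^\pi(w^*>t).
\end{equation}
Let $y'_h=y_h\one\{w_h\le T\}$ and $X'=\sum_{h\le D^\pi}y'_h/q_h$. Then $0\le X'\le X(\pi)$. By \eqref{eq:is}, \eqref{eq:cert} and \eqref{eq:tail},
\[
\E^qX'\ge1+\theta,\qquad\text{where }\theta=g+\frac M{2n}.
\]
The same three facts bound the second moment:
\begin{align*}
\E^qX'^2
&\le2\sum_{h\le j}\E^q\Big[\one\{D^\pi\ge j\}\frac{y'_hy'_j}{q_hq_j}\Big]
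=2\sum_{h\le j}\E^\pi\Big[\frac{y'_hy'_j}{q_h}\Big]
\le2M\sum_h\E^\pi[y'_hw_h]\\
&\le2M\int_0^T\E^\pi\sum_hy_h\one\{w_h>t\}\,dt
\le2MM'v=:\sigma^2 .
\end{align*}
We have both $\theta^2\ge M^2/(4n^2)$ and $\theta^2\ge2gM/n$. Since $g/\Lambda_{\mu'}=\lambda/H$,
\[
\frac{\theta^2}{\sigma^2}\ge\max\Big\{\frac1{8n^2v},\ \frac{\lambda}{2Hnv}\Big\}\ge\frac1{8Nv}.
\]

\textbf{Step 4: Power of the test.} Take the power of two $\eta$ in $(\theta/(4\sigma^2),\,\theta/(2\sigma^2)]$. Since $\sigma^2\ge(1+\theta)^2\ge4\theta$, we have $\eta\le1/8$. Also $\eta>1/(32n^2v)\ge m^{-2}$ when $c_1$ is large. So $\eta$ is one of the values tried by the algorithm.

Let $Y=\log(1+\eta(X'-1))$. For $x\ge-1/2$ we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Moreover $\E^q(X'-1)^2\le\sigma^2$, because $\E^qX'\ge1$. Therefore
\[
\E^qY\ge\eta\theta-\eta^2\sigma^2\ge\frac{\eta\theta}2\ge\frac1{64Nv},
\qquad
\E^qY^2\le4\eta^2\sigma^2\le2\eta\theta\le4\,\E^qY .
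\]
By Chebyshev's inequality, a sum of $m$ independent copies of $Y$ falls below $m\E^qY/2$ with probability at most $16/(m\E^qY)$.

We have $Nv=O(\Nf\log(2\Nf))$ and $J=O(\log(m+2))$. For large $c_1$, every $m\ge c_1\Nf\log^2(2\Nf)$ thus satisfies $m\E^qY\ge\max\{1600,\,2\log(100J)\}$. Since $X(\pi)\ge X'$, the product in the test reaches $100J$ with probability at least $0.99$.
\end{proof}

\section{Performance Guarantee of Algorithm \ref{alg:cover}}\label{app:cover}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Treating $\pi_1,\dots,\pi_k$ as fixed, define
\[
v^+_k(\pi)=H-\E^\pi\sum_{h\le\bar D_k}(1-R_h),\qquad v_k^-(\pi)=\E^\pi\sum_{h\le\bar D_k}R_h .
\]
Clearly $v_k^-(\pi)\le V^\pi\le v_k^+(\pi)$.

\textbf{Concentration.} The event $\{h\le\bar D_k\}$ is the disjoint union over $j\le k$ of the events $\{\bar D_{j-1}<h\le D^{\pi_j}\}$. For $\psi(r)=r$ or $\psi(r)=1-r$, \eqref{eq:is} gives
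\[
\E^\pi\sum_{h\le\bar D_k}\psi(R_h)=\sum_{j\le k}\E^{\pi_j}\sum_{\bar D_{j-1}<h\le D^\pi}\psi(R_h).
\]
So for fixed $\pi$, each estimation error is a martingale indexed by episodes, with increments at most $H/m$ in absolute value. Each sample lies in $[0,H]$, and the displayed means sum to at most $H$. The total conditional variance is therefore at most $H^2/m$.

By Fact (F1) of Appendix~\ref{app:tech}, each error ever exceeds $\xi$ with probability at most $2e^{-m\xi^2/(3H^2)}$. With probability at least $1-\delta$, then, $|\hat v_k^\pm(\pi)-v_k^\pm(\pi)|\le\xi$ for all $k$ and $\pi$. We work on this event, on which (a) is immediate.

\textbf{Part (b).} If $U_k\ge\mu+2\xi$, then $v_k^+(\pi_{k+1})\ge\mu$. This says that the stopping time $\kappa=\bar D_k+1$ is a rescue of $\pi_{k+1}$. Take $C'>\Cf(\mu)$ and a design $b$ for which the infimum in the definition of $\Cf(\mu)$ is at least $1/C'$. Then
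\[
\E^b\bar D_{k+1}-\E^b\bar D_k\ge\PP^b(D^{\pi_{k+1}}\ge\bar D_k+1)\ge1/C' .
\]
The sequence $\E^b\bar D_k$ is nondecreasing and lies in $[0,H]$. So there are at most $HC'$ such indices. Let $C'$ decrease to $\Cf(\mu)$.

\textbf{Part (c).} The event $\{h>\bar D_k\}$ is determined before $R_h$ is drawn. Hence
\[
v_k^+(\pi)-V^\pi=\E^\pi\sum_{h>\bar D_k}(1-R_h)\ge\alpha\,\E^\pi[H-\bar D_k]=\alpha\big(v_k^+(\pi)-v_k^-(\pi)\big).
\]
Since $v_k^+(\pi)\le U_k$ and $\alpha\le1$, this gives $U_k-v_k^-(\pi)\le(U_k-V^\pi)/\alpha$. Now use $L_k\ge v_k^-(\pi)-2\xi$ and optimize over $\pi$.

\textbf{Countable classes.} Only the concentration step changes. Let $T=Km$. Generate each of the $T$ episodes from its own independent trajectory tree \cite{KMN}, which contains a sampled outcome for every action sequence. A tree has at most $A^H$ decision nodes. Draw also $T$ independent auxiliary trees. By (F2), $\Pi$ has at most $G=(2TA^{H+2})^d$ restrictions to any $2T$ trees.

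Let $\Pi_0$ contain one representative of each restriction to the auxiliary trees. It has size at most $G$ and is independent of the run. Put $r=\lceil2\log_2(8G^2/\delta)\rceil$, and consider the pairs of policies that agree on all auxiliary trees.
\begin{itemize}
\item By (F3), except with probability $\delta/4$, every such pair disagrees on a fresh tree with probability at most $r/T$.
\item Except with probability $G^22^{-r}\le\delta/4$, every such pair disagrees on at most $r$ real trees. To see this, swap the $t$-th real and auxiliary trees with probability $1/2$, independently over $t$. A fixed set of more than $r$ trees ends up entirely real with probability at most $2^{-r}$.
\end{itemize}
On these events, replacing $\pi$ by its representative changes $\hat v_k^\pm$ by at most $Hr/m$, and $v_k^\pm$ by at most $Hr/T$. For large $c_2$, both changes are at most $\xi/4$. The martingale bound on $\Pi_0$, with accuracy $\xi/2$ and failure probability $\delta/2$, completes the proof.
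\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bpi}]
Work on the concentration event above. By (a), the output is $\epsilon$-optimal. If $\pi_{k+1}$ repeats an earlier policy, then $v_k^+(\pi_{k+1})=v_k^-(\pi_{k+1})$, and so $U_k-L_k\le4\xi\le\epsilon$. The algorithm therefore stops on every MDP.

Now let $\mu=V^*+\alpha\epsilon/2$, where $V^*$ refers to $\nu$. Then $\mu<H$, because $V^*\le(1-\alpha)H$. By (b), some $k\le H\Cf(\mu)$ has $U_k-V^*\le3\alpha\epsilon/4$. By (c), the algorithm has stopped by that index, after at most $H\Cf(\mu)m$ episodes.

To bound $\Cf(\mu)$, run the competitor. Then evaluate its output to within $\alpha\epsilon/8$ with probability $7/8$, using $O(u)$ episodes. Answer \None{} if the estimate is at most $V^*+\alpha\epsilon/8$. This happens with probability at least $3/4$ on $\nu$. It happens with probability at most $1/4$ on any MDP whose optimal value exceeds $\mu$. Theorem~\ref{thm:lower} at threshold $\mu$ gives $\Cf(\mu)=O(n+u)$.
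\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

\subsection{Planting a Rescue}

Fix a negative instance $\nu$, a policy $\pi\in\Pi$ and a rescue $\kappa$ of $\pi$ at $\mu_0$. Write $\Lambda=\Lambda_{\mu_0}$ and $\rho=\rho(\nu)$.

Define an \emph{altered process}, with law $\PP_\kappa$, as follows. Episodes are generated by $\nu$, with a fresh mixture component of $\kappa$ in each episode. The agent is shown the reward $1$ instead of $R_h$ whenever $\kappa\le h\le D^\pi$. Here $\kappa$ is evaluated on the unaltered episode.

\begin{lemma}\label{lem:plant}
Suppose that an algorithm outputs \None{} with probability at most $\delta$ on every positive instance. For all positive integers $N,K$ and all $\epsilon\in(0,1)$,
\[
\PP_\kappa(\None,\ \tau\le N)\le\delta+N\epsilon+\frac{\Lambda}{K\epsilon^2}+\frac{N^2}K+HK(K+N)\rho .
\]
In particular, $\PP_\kappa(\None)\le\delta$ if $\nu$ is atomless.
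\end{lemma}

\begin{proof}
Let $\kappa'$ equal $1$ with probability $\epsilon$, and $\kappa$ otherwise. Over $N$ episodes, $\PP_\kappa$ and $\PP_{\kappa'}$ differ by at most $N\epsilon$ in total variation.

Draw $K$ independent trajectories of $\pi$ from the process altered by $\kappa'$, and call them \emph{planted}. Except with probability $HK^2\rho$, their states are distinct at each step $h\in[H]$. In that case define an MDP $\nu'$. It starts at a uniformly chosen planted initial state. At a planted state of step $h$, the action of $\pi$ produces the next reward and state of that trajectory. All other kernels are those of $\nu$.

The value of $\pi$ in $\nu'$ is the average planted return. The normalized loss of a planted trajectory lies in $[0,\Lambda]$ and has mean at most $1-\epsilon$, so its variance is at most $\Lambda$. By Chebyshev's inequality, the average loss is below $1$ except with probability $\Lambda/(K\epsilon^2)$. In that case $\nu'$ is positive.

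Now consider a replay experiment. Each episode chooses a uniform index in $[K]$, and replays that planted trajectory while the agent agrees with $\pi$. From the first disagreement on, it uses fresh draws from $\nu$.
\begin{itemize}
\item The experiment coincides with $\nu'$ until a fresh draw lands on a planted state of the same step. Within $N$ episodes, this has probability at most $NHK\rho$.
\item The first $N$ indices are distinct except with probability $N^2/K$. Given that they are distinct, the replayed trajectories are independent. Averaged over the planting, the first $N$ episodes then have law $\PP_{\kappa'}$.
\end{itemize}
Adding these errors proves the inequality. For $\rho=0$, let $K\to\infty$, then $\epsilon\to0$, then $N\to\infty$.
\end{proof}

For a run on $\nu$, let $Z_t$ be the probability, over the mixture component alone, that $\kappa>D^\pi$ in episode $t$. The runs on $\nu$ and on the altered process coincide if this happens in every episode. So for any event $F\subseteq\{\tau<\infty\}$ determined by the run,
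\begin{equation}\label{eq:couple}
\PP_\kappa(F)\ge\E_\nu\Big[\one_F\prod_{t\le\tau}Z_t\Big].
\end{equation}

Suppose that $\nu$ is atomless and that the algorithm is as in Theorem~\ref{thm:lower}. Take $F=\{\None\}$ and $p=\PP_\nu(F)\ge3/4$. Lemma~\ref{lem:plant}, \eqref{eq:couple} and Jensen's inequality conditional on $F$ give
\[
\delta\ge p\exp\Big(-\frac1p\,\E_\nu\sum_{t\le\tau}\log\frac1{Z_t}\Big).
\]
Since $\delta\le1/4$, it follows that
\begin{equation}\label{eq:info}
\E_\nu\sum_{t\le\tau}\log\frac1{Z_t}\ge p\log\frac p\delta\ge\frac12\log\frac1\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $\E_\nu\tau<\infty$. Positive instances exist, so the algorithm outputs \None{} without sampling with probability at most $1/4$. Hence $\E_\nu\tau\ge1/2$.

Let $b^t$ be the design used in episode $t$, which is determined by the past. Define the average design
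\[
b_h(\cdot)=\frac{\E_\nu\sum_{t\le\tau}b_h^t(\cdot)}{\E_\nu\tau}.
\]
By the definition of $\Cf$, some $\pi$ has a rescue $\kappa$ with $\E^\pi b_\kappa\le2/\Cf$. By \eqref{eq:is} and linearity in the design,
\begin{equation}\label{eq:wald}
\E_\nu\sum_{t\le\tau}(1-Z_t)=\E_\nu\tau\cdot\E^\pi b_\kappa\le\frac{2\,\E_\nu\tau}{\Cf}.
\end{equation}

\textbf{First bound.} Let $C'$ be the minimum in the statement, and suppose that $\E_\nu\tau<C'/8$. Then $C'>4$. Put $N=\lceil2C'\rceil$, so that $\PP_\nu(\tau>N)\le1/16$. Using $\prod_tZ_t\ge1-\sum_t(1-Z_t)$ in \eqref{eq:couple}, together with \eqref{eq:wald}, we get
\[
\PP_\kappa(\None,\ \tau\le N)\ge\frac34-\frac1{16}-\frac14=\frac7{16}.
\]
Apply Lemma~\ref{lem:plant} with $\epsilon=1/(32N)$ and $K=\lceil32^3\Lambda N^2\rceil$. The first three error terms are each at most $1/32$. The last is $O(H\Lambda^2C'^4\rho)=O(c_0)$, which is at most $1/32$ for a small absolute $c_0$. The same probability is thus at most $3/8$, a contradiction.

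\textbf{Second bound.} Put $\epsilon=1/(2\Cf)$ and $\beta=\epsilon/\Lambda$. Let $\kappa'$ equal $1$, $H+1$ or $\kappa$, with respective probabilities $\epsilon$, $(1-\epsilon)\beta$ and $(1-\epsilon)(1-\beta)$. The expected normalized loss before $\kappa'$ is at most $(1-\epsilon)(1+\beta\Lambda)\le1$, so $\kappa'$ is a rescue.

Its variables satisfy $Z'_t\ge(1-\epsilon)(\beta+(1-\beta)Z_t)$. By convexity of $-\log$,
\[
\log(1/Z_t')\le2\epsilon+(1-Z_t)\log(1/\beta).
\]
Now \eqref{eq:info} for $\kappa'$ and \eqref{eq:wald} give
\[
\frac12\log\frac1\delta\le\frac{\E_\nu\tau}{\Cf}\big(1+2\log(2\Lambda\Cf)\big)\le\frac{2\,\E_\nu\tau}{\Cf}\log(4\Lambda\Cf).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

\textbf{Algorithms designed for one instance.} Each algorithm below runs a fixed experiment and looks for an \emph{anomaly}, an observation that cannot occur in its own instance. It outputs \None{} if it sees no anomaly. Otherwise it runs Strike-GPI with error $\delta/2$. It suffices to show that on any positive instance, the experiment sees no anomaly with probability at most $\delta/2$.

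For $\nu_f$, an anomaly is $z_1\ne1$, a violation of $z_{h+1}=z_h\one\{A_h=f(u_h)\}$, or $R_H\ne0$. For $j\in[H+1]$, let rule $j$ play $f(u_h)$ before step $j$, play $1-f(u_j)$ at step $j$, and play $0$ afterwards. Run each rule $\lceil2^H\log(2/\delta)\rceil$ times.

On a positive instance, some $\pi^\omega$ has $\E^{\pi^\omega}R_H>2^{-H}$, so it sees an anomaly with probability more than $2^{-H}$. Up to its first anomaly, its actions agree with at least one of the $H+1$ rules. By \eqref{eq:is}, the anomaly probabilities of the rules sum to at least $2^{-H}$. The experiment therefore sees no anomaly with probability at most $\delta/2$.

For $\nu_g$, an anomaly is $S_{h+1}\ne g(S_h)$ or $R_H\ne0$. Play uniform actions for $\lceil4\log(2/\delta)\rceil$ episodes. On a positive instance, some $\pi^\omega$ sees an anomaly with probability more than $1/2$. Given $S_1$, let $e_h$ be the anomaly probability at step $h$, from the state $g^{h-1}(S_1)$ under the action $\omega_h$. Uniform play avoids anomalies with conditional probability at most
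\[
\prod_h(1-e_h/2)\le\tfrac12+\tfrac12\prod_h(1-e_h),
\]
by convexity of $t\mapsto\prod_h(1-te_h)$ on $[0,1]$. So each episode sees an anomaly with probability at least $1/4$, which suffices.

\textbf{Lower bound in (a).} Let $\bar\nu$ be the same as a spine instance, except that $z_{h+1}$ is $z_h$ times an independent fair bit. It is negative and atomless.

Draw $f$ by assigning independent fair bits to $K$ equal intervals. The first $N$ episodes of $\nu_f$ can be coupled with those of $\bar\nu$ until two values $u_h$ fall in the same interval. This has probability at most $(NH)^2/K$. Letting $K\to\infty$ gives $\sup_f\E_{\nu_f}\tau\ge\E_{\bar\nu}\min\{\tau,N\}$ for every $N$. Hence $\sup_f\E_{\nu_f}\tau\ge\E_{\bar\nu}\tau$.

In $\bar\nu$, let $\kappa=H$ with probability $1/2$ when $z_H=1$, and let $\kappa=H+1$ otherwise. This adds exactly $2^{-H}$ to each value, so it is a rescue of every $\pi^\omega$. Let $F_\omega$ be the event that $z_H=1$ and the action sequence is $\omega$. For the policy $\pi^\omega$, we have $Z_t=1/2$ on $F_\omega$ and $Z_t=1$ otherwise. By \eqref{eq:info}, the expected number of episodes in $F_\omega$ is at least $\log(1/\delta)/(2\log2)$.

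The $2^H$ events $F_\omega$ are disjoint. Their union has probability $2^{1-H}$ under every design. Therefore
\[
2^{1-H}\,\E_{\bar\nu}\tau\ge\frac{2^H\log(1/\delta)}{2\log2},
\]
which proves (a).

\textbf{Lower bound in (b).} Draw $g$ by assigning independent uniform values to $K$ equal intervals. The same coupling gives $\sup_g\E_{\nu_g}\tau\ge\E_{\nu^0}\tau$, where $\nu^0$ has the same rewards and independent uniform states.

In $\nu^0$, the equal mixture of $\kappa=H$ and $\kappa=H+1$ rescues every policy. By \eqref{eq:info}, each of the $2^H$ action sequences is played at least $\log(1/\delta)/(2\log2)$ times in expectation. Summing proves (b). \qed

\section{Technical Inequalities}\label{app:tech}

We use the following published results.
\begin{itemize}
\item[(F1)] \emph{Freedman's inequality} \cite{Freedman}. Suppose that a martingale starts at $0$, has increments bounded by $c$ in absolute value, and has total conditional variance at most $\sigma^2$ almost surely. Then its absolute value ever exceeds $\xi$ with probability at most $2\exp\big(-\xi^2/(2\sigma^2+2c\xi/3)\big)$.
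\item[(F2)] \emph{Natarajan's lemma} \cite[Lemma 29.4]{SSBD}. A class of functions into $A$ labels with Natarajan dimension $d$ has at most $(NA^2)^d$ restrictions to any $N$ points. We apply it to the maps $(h,s)\mapsto\pi_h(s)$.
\item[(F3)] \emph{The $\epsilon$-net theorem} \cite{BEHW}. Suppose that a countable family of events has at most $G'$ traces on any $2T$ points, and let $r\ge8$. Then the probability that some event of probability greater than $r/T$ contains none of $T$ independent samples is at most $2G'2^{-r/2}$.
\end{itemize}

\end{document}
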